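# Compositional controllability and losslessness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fong, Sobociński and Rapisarda described linear time-invariant behaviours as a prop, and used this description to ask when an interconnection of controllable systems is controllable. We determine when the answer is always yes. For controllable real components with as many equations as ports, every power-conserving interconnection is controllable if and only if the components are all static, or all lossless after one common rational change of the frequency variable. Otherwise four components suffice to create an uncontrollable mode, and such modes fill an open set.

We then allow only wires. Take a finite library of multi-terminal components that have admittance matrices, obey Kirchhoff's laws and come in all positive sizes. The uncontrollable modes of its circuits are either dense in an open set or finite in number. They are finite in number exactly when, up to a common scalar factor, the library is static or is lossless in a new, possibly complex, frequency variable. For components of fixed size with algebraic coefficients, the same holds up to Galois conjugation.

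## 1. Introduction

This paper determines when controllability of linear time-invariant (LTI) systems survives interconnection. Our starting point is the work of Fong, Sobociński and Rapisarda [8]. They identify LTI behaviours with corelations of polynomial matrices and show that the controllable ones are those expressible as spans. From this they derive a sufficient condition for a composite of two controllable systems to be controllable.

A small circuit shows what can go wrong. Put a unit resistor in series with a unit inductor, and another in series with a unit capacitor. The two branches are controllable, and obey $(1+s)c_1=v$ and $(1+s)c_2=sv$. Connected in parallel, with total current $c=c_1+c_2$, they obey

$$(1+s)\,c=(1+s)\,v .$$

This is the classical constant-resistance network, and its equation is that of the running example in [8]. It has the transfer function of a resistor, but the signal $c-v$ is autonomous: no input affects it.

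Controllable behaviours are therefore not closed under composition. Some smaller classes are. Hughes and Smith [13] proved that circuits containing only two of the three kinds of element (resistors, inductors, capacitors) are controllable. Hughes [12] proved that passive behaviours with lossless transfer function are controllable. We show that, for two standard notions of interconnection, there is essentially no other mechanism.

The contributions of the paper are:

- an exact test for a frequency to be an uncontrollable mode of some power-conserving network over a given library of controllable real components (Proposition 5.1);
- a classification, for real components with as many equations as ports, of the libraries all of whose networks are controllable: they are static, or lossless in a new frequency variable (Theorem 5.2);
- a dichotomy for circuits made with wires alone, from finite libraries of Kirchhoff components with admittance matrices and adjustable sizes (Theorem 6.1);
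- its arithmetic form for components of fixed size with algebraic coefficients, where Galois conjugates of lossless libraries appear (Theorem 6.2).

These results also say when initial conditions can be ignored. The diagrammatic calculi of [2, 3] compute transfer relations, and a controllable behaviour is determined by its transfer relation. On a library whose networks are all controllable, those calculi are therefore sound for arbitrary initial conditions.

No notion of stored energy, and no stability region, appears in the hypotheses of the classification. Both are recovered from controllability alone.

**Structure of the paper.** After the preliminaries, §3 sets up networks and shows that losslessness is sufficient. In §4 we prove the function-theoretic result behind the converse. We treat power-conserving interconnection in §5 and wires in §6, which closes with a comparison to earlier work.

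## 2. Preliminaries

Let $\mathsf k$ be a subfield of $\mathbb R$ and let $R=\mathsf k[s,s^{-1}]$. An LTI behaviour $\mathscr B\subseteq(\mathsf k^q)^{\mathbb Z}$ is the kernel of a matrix over $R$. We use three standard facts [8, 19].

1. The rows of this matrix generate a submodule $E(\mathscr B)\subseteq R^q$, the **equation module**, which determines $\mathscr B$ and is determined by it.
2. If some variables are hidden, the equations of the resulting behaviour are the elements of $E(\mathscr B)$ that do not involve them. This is how corelations compose.
3. $\mathscr B$ is controllable if and only if $R^q/E(\mathscr B)$ is torsion-free.

The same facts hold for $\mathsf k[s]$ acting on smooth signals by $s=d/dt$ [16]. Everything below applies to that setting too, with the frequency $\lambda=0$ also allowed.

For $\lambda\in\mathbb C\setminus\{0\}$ let $O_\lambda\subset\mathbb C(s)$ be the ring of functions regular at $\lambda$. Write $E_\lambda=E\otimes_R O_\lambda$, and write $E(\lambda)$ for the space of values at $\lambda$ of its elements. The module $E_\lambda$ is **saturated** if it contains every vector of $O_\lambda^q$ that lies in its $\mathbb C(s)$-span. If it is not, we call $\lambda$ an uncontrollable mode, or simply a **mode**. By fact 3, a behaviour is controllable exactly when it has no modes.

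The **transfer relation** of $\mathscr B$ is the solution space of its equations over $\mathsf k(s)$. A behaviour is **static** if it is the kernel of a constant matrix.

A set of complex numbers **positively spans** $\mathbb C$ if it lies in no closed half-plane whose boundary passes through $0$. This property is stable under small perturbations.

A **Foster matrix** is a complex rational matrix of the form

$$N(w)=A+wB+\sum_j\frac{C_j}{t_j-w},$$

where $A$ is Hermitian, $B$ and the $C_j$ are positive semidefinite, and the $t_j$ are distinct real numbers. By Foster's theorem and its matrix form [1], a rational matrix $N$ is Foster if and only if every function $x^*N(w)x$ is real on the real axis and has nonnegative imaginary part above it. A real rational matrix $Y$ is **lossless** if $Y(s)=-iN(is)$ with $N$ Foster. This is the usual notion of a lossless positive-real matrix.

## 3. Networks

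### 3.1 Ports and wirings

An **$n$-port** is a behaviour in variables $x=(v,c)$, where $v$ and $c$ each have $n$ coordinates. Put

$$\langle x,x'\rangle=v^Tc'+c^Tv',\qquad h(x,x')=\langle\bar x,x'\rangle .$$

We identify a vector $\xi\in R^{2n}$ with the equation $\langle\xi,x\rangle=0$.

An $n$-port is **square** if its equation module has rank $n$. It has **admittance** $Y\in\mathsf k(s)^{n\times n}$ if it is controllable and its transfer relation is $c=Yv$. Its equations are then the polynomial pairs $(v,c)$ with $c=-Y^Tv$.

A **wiring** from $M$ ports to $n$ ports is a subspace $W\subseteq\mathsf k^{2M}\oplus\mathsf k^{2n}$ of dimension $M+n$ that conserves power: $v^Tc=v'^Tc'$ whenever $(x,x')\in W$. These are the Dirac structures of port-Hamiltonian theory [18]. Physically they consist of wires, ideal transformers and gyrators.

A **network** over a library $\mathcal K$ of components is a composite

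$$(\mathscr B_1\oplus\dots\oplus\mathscr B_m)\mathrel{;}W,\qquad \mathscr B_j\in\mathcal K,$$

with repetitions allowed. Wirings are closed under composition and monoidal product, so every diagram built from components and wirings can be put in this form.

A **Kirchhoff wiring** uses wires only. Each port, now called a terminal, is attached to a node, and some nodes are declared external. Terminals at a node share its potential $v$. Their currents add up to the external current at that node, or to zero if the node is internal. Such a wiring is unchanged when all currents are multiplied by a common nonzero scalar.

### 3.2 Equations as signals

The equations of a network are themselves the polynomial signals of a network with the same wiring.

**Lemma 3.1.** *Let $X=\bigoplus_jE(\mathscr B_j)$. The equation module of the network is*

$$\{\,x'\mid (x,x')\in W\otimes R\text{ for some }x\in X\,\}.\tag{1}$$

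*Proof.* By polarisation and a dimension count, $W$ is its own annihilator for the difference of the internal and external forms. Before hiding, the equations are therefore the expressions $\langle\xi+\eta,x\rangle-\langle\eta',x'\rangle$ with $\xi\in X$ and $(\eta,\eta')\in W\otimes R$. Those not involving $x$ have $\eta=-\xi\in X$. Now apply fact 2. ∎

Formula (1) commutes with flat extension of scalars. It therefore holds over $O_\lambda$, and transfer relations compose as relations. For components with complex coefficients, which occur in §6, we take (1) as the definition.

**Lemma 3.2.** *Let $X_\lambda$ be saturated, and let $W$ be a constant complex subspace that conserves a sesquilinear form $\omega$, so that $\omega(x,y)=\omega(x',y')$ whenever $(x,x'),(y,y')\in W$. Suppose that every $x\in X_\lambda$ with $\omega(x(\lambda),x)=0$ identically in $s$ satisfies $x(\lambda)\in X_\lambda$. Then the module (1), formed over $O_\lambda$, is saturated.*

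*Proof.* Take $(x,x')\in W\otimes O_\lambda$ with $x\in X_\lambda$ and $x'(\lambda)=0$. Then $\omega(x(\lambda),x)=\omega(x'(\lambda),x')=0$, so the constant vector $x(\lambda)$ lies in $X_\lambda$. Also $(x(\lambda),0)\in W$. Hence $(x-x(\lambda))/(s-\lambda)$ lies in $X_\lambda$ and is related by $W$ to $x'/(s-\lambda)$. ∎

### 3.3 Lossless components

The next result is the sufficient half of all our theorems. It extends the results of [12, 13] quoted in the introduction, using the same principle of energy balance.

**Proposition 3.3.** *Suppose that the components of a network have admittances $g\cdot(N_j\circ f)$, where the $N_j$ are Foster matrices, $f\in\mathbb C(s)$ is nonconstant, and $g\in\mathbb C(s)$ is regular and nonzero at $\lambda$. Suppose also that the wiring is Kirchhoff, or that $g$ is a purely imaginary constant. Then $\lambda$ is not a mode.*

*Proof.* In (1), replace every current $c$ by $-c/g$. The components become the saturated graphs of $N_j^T\circ f$. Under either hypothesis the wiring remains a constant subspace, and it conserves

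$$\omega(x,x')=v^*c'-c^*v'.$$

All these modules are obtained from the local ring at $w_0=f(\lambda)$ by the flat extension $w\mapsto f(s)$, which preserves saturation. We may therefore work in the variable $w$. After a real Möbius substitution of positive determinant, we may also assume that $w_0$ is finite and that no $N_j$ has a pole at infinity.

The direct sum of the $N_j^T$ then has the form $A+\sum_lF_lF_l^*/(t_l-w)$, with $A$ Hermitian and each $F_l$ injective. Let $x=(v,c)$ lie in its graph and be regular at $w_0$. Put $\xi_l=F_l^*v/(t_l-w)$, so that

$$c=Av+\sum_lF_l\xi_l .$$

Each $\xi_l$ is regular at $w_0$. This is clear if $t_l\ne w_0$, and for the one possible remaining index it follows from the displayed equation and the injectivity of $F_l$. Substituting gives

$$\omega(x(w_0),x)=(w-\bar w_0)\sum_l\xi_l(w_0)^*\xi_l(w).$$

If this vanishes identically, then every $\xi_l(w_0)$ is zero. Hence $F_l^*v(w_0)=0$ and $c(w_0)=Av(w_0)$, so the constant vector $x(w_0)$ lies in the graph. Lemma 3.2 applies. ∎

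## 4. Cones of rational functions

For the converse we must produce a frequency variable $f$ and a scale $g$. The next proposition does so.

**Proposition 4.1.** *Let $\mathcal P\subseteq\mathbb C(s)$ be a convex cone containing two nonzero elements whose ratio is nonconstant. Suppose that there is no point at which three elements of $\mathcal P$ are regular and have values that positively span $\mathbb C$.*

*(a) There is a nonconstant $f\in\mathbb C(s)$ such that the ratios of nonzero elements of $\mathcal P$ generate the field $\mathbb R(f)$ over $\mathbb R$. As a function of $w=f(s)$, a nonconstant ratio takes no value in $[-\infty,0]$ at a non-real point.*

*(b) If $\mathcal P$ is a semialgebraic subset of a finite-dimensional space, then there is a nonzero $g\in\mathbb C(s)$ such that every element of $\mathcal P$ equals $g\cdot(Z\circ f)$ for a scalar Foster function $Z$.*

*Proof.* (a) Let $z_1/z_0$ be a nonconstant ratio, and let $\gamma$ be an arc on which it is negative. We claim that for every $z\in\mathcal P$ the function $z/z_0$ is real on $\gamma$, away from its poles.

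If not, choose a point of $\gamma$ where $z/z_0$ is non-real, all three functions are regular, and $z_0\neq0$. By the open mapping theorem, we can move this point slightly so that $\operatorname{Im}(z_1/z_0)$ takes the sign opposite to that of $\operatorname{Im}(z/z_0)$. Then $1$, $z_1/z_0$ and $z/z_0$ positively span $\mathbb C$, a contradiction.

Let $F$ be the field generated over $\mathbb R$ by the ratios. Its elements are real on $\gamma$, so $F\cap iF=0$. By Lüroth's theorem, $F+iF=\mathbb C(f)$ for some $f$. The conjugation of this field over $F$ defines an antiholomorphic involution of the $f$-sphere, which fixes $f(\gamma)$ pointwise. An antiholomorphic involution with a fixed point is conjugate to $w\mapsto\bar w$. After a Möbius change of $f$ we therefore have $F=\mathbb R(f)$.

Suppose that a nonconstant ratio took a value in $[-\infty,0]$ at a non-real $w$. It would then be negative along an arc on which $f$ is not real. But the claim, applied to that arc, shows that all of $F$ is real there, including $f$.

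(b) Let $\mathcal P^\circ$ be the relative interior of $\mathcal P$. It does not contain $0$, since otherwise $\mathcal P$ would be a vector space and $z_0,\ z_1,\ -z_0-z_1$ would positively span $\mathbb C$ somewhere. So no ratio of elements of $\mathcal P^\circ$ is a negative constant. By (a), all these ratios omit $[-\infty,0]$ on the upper half of the $w$-plane.

Now fix $z_0\in\mathcal P^\circ$. For $z\in\mathcal P^\circ$, define on the upper half-plane the harmonic function

$$a_z=\tfrac1\pi\operatorname{Arg}(z/z_0),$$

using the principal argument. The difference $a_z-a_{z'}-\frac1\pi\operatorname{Arg}(z/z')$ is an even integer, depends continuously on $z'$, and vanishes at $z'=z_0$. Hence it is zero, and $|a_z-a_{z'}|<1$.

At all but finitely many real points, $a_z$ has a boundary value in $\{-1,0,1\}$. Let $J$ be the set of real $t$ such that, for some $z\in\mathcal P^\circ$, the function $z/z_0$ is finite and negative at $t$ and has negative imaginary part just above $t$. For that $z$, the boundary value at $t$ is $-1$. The set $J$ is semialgebraic, so it is a finite union of intervals and points. With finitely many exceptions, the boundary values of each $a_z$ lie in $\{-1,0\}$ on $J$ and in $\{0,1\}$ off $J$.

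Choose a real rational function $u$, without zeros or poles in the upper half-plane, whose argument has boundary value $\pi$ on the intervals of $J$ and $0$ off $J$. One can take a product with a factor $(w-\beta)/(w-\alpha)$ for each bounded interval $(\alpha,\beta)$, and factors $w-\beta$, $-1/(w-\alpha)$ or $-1$ for unbounded ones.

The argument of $uz/z_0$ is then bounded and harmonic, with boundary values $0$ and $\pi$. It therefore lies in $[0,\pi]$, and $uz/z_0$ is Foster. Put $g=z_0/(u\circ f)$, and pass to limits to cover all of $\mathcal P$. ∎

## 5. Power-conserving interconnection

In this section $\mathsf k=\mathbb R$, and the library $\mathcal K$ is any set of controllable components. We begin by showing that the condition of Lemma 3.2 is exact.

**Proposition 5.1.** *A point $\lambda$ is a mode of some network over $\mathcal K$ if and only if there are a finite direct sum $X$ of equation modules of components, and an element $x\in X_\lambda$, such that*

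$$h(x(\lambda),x)=0\text{ identically in }s,\qquad x(\lambda)\notin X_\lambda .$$

*In that case, two copies of each summand of $X$ suffice to build the network.*

*Proof.* Every wiring conserves $h$, so necessity is Lemma 3.2.

For sufficiency, put $x^0=x(\lambda)$ and consider $\xi=(x,ix)\in X_\lambda\oplus X_\lambda$, with value $\xi^0=(x^0,ix^0)$. Then

$$\langle\xi^0,\xi\rangle=0,\qquad\langle\bar\xi^0,\xi\rangle=2h(x^0,x)=0 .$$

Let $I$ be the real plane whose complexification is spanned by $\xi^0$ and $\bar\xi^0$. Evaluating the two identities at $\lambda$ shows that $I$ is isotropic, and the identities themselves say that $\xi\in I^\perp\otimes O_\lambda$.

The form induced on $I^\perp/I$ has split signature, so we may identify this space with the signal space of a number of external ports. Then $W=\{(y,[y])\mid y\in I^\perp\}$ is a wiring.

By Lemma 3.1, $[\xi]$ is an equation of the resulting network over $O_\lambda$, and it vanishes at $\lambda$. Suppose that $\lambda$ is not a mode. Then $[\xi]=(s-\lambda)[\xi']$ for some $\xi'\in X_\lambda\oplus X_\lambda$, and so

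$$\xi-(s-\lambda)\xi'=\alpha\xi^0+\beta\bar\xi^0,\qquad\alpha,\beta\in O_\lambda,\quad\alpha(\lambda)=1 .$$

The map $(y_1,y_2)\mapsto(y_1-iy_2)/2$ sends this vector to $\alpha x^0$. Hence $x^0\in X_\lambda$, a contradiction. ∎

We can now classify the libraries of square components whose networks are all controllable.

**Theorem 5.2.** *Let $\mathcal K$ be a set of controllable square components over $\mathbb R$. The following are equivalent.*

*(i) Every network over $\mathcal K$ is controllable.*

*(ii) Every network over $\mathcal K$ with at most four components is controllable.*

*(iii) Either every component is static, or there is a nonconstant $f\in\mathbb R(s)$ such that every component, after exchanging $v_j$ and $c_j$ at some of its ports, has admittance $Y(f(s))$ with $Y$ lossless.*

*If these conditions fail, the modes of four-component networks contain a nonempty open set.*

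*Proof.* Networks of static components are static. An exchange of $v_j$ and $c_j$ can be absorbed into the wiring. So (iii) implies (i) by Proposition 3.3, with $g=-i$ and $if$ in place of $f$. Clearly (i) implies (ii).

Now suppose that some component $\mathscr B$ is not static, and write $E=E(\mathscr B)$. Let $\Omega$ be the open set of $\lambda$ at which $h(y,y)$ takes both signs, as $y$ ranges over the value spaces $E'(\lambda)$ of the equation modules of all components.

*Step 1: four-component networks have modes throughout a dense open subset of $\Omega$.* The set of $\lambda$ at which $h$ vanishes on $E(\lambda)$ is closed. If it had interior, analytic continuation would make $E(\lambda)$ and $E(\mu)$ orthogonal under $h$ for all $\lambda$ and $\mu$. Since $\mathscr B$ is square, $E(\lambda)$ would then be constant, and $\mathscr B$ would be static.

Take $\lambda\in\Omega$ outside this set. The vectors of $E(\lambda)$ that lie in $E_\lambda$ form a proper subspace, again because $\mathscr B$ is not static. Choose $y\in E(\lambda)$ outside that subspace with $h(y,y)\ne0$. Then choose $y'$ in some $E'(\lambda)$ with $h(y',y')=-h(y,y)$.

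Put $X=E\oplus E'$ and $x^0=(y,y')$. Lift $x^0$ and $(y,0)$ to elements $x_1$ and $x_2$ of $X_\lambda$. The function $h(x^0,x_1)$ vanishes at $\lambda$, while $h(x^0,x_2)$ does not. Thus

$$x=x_1-\frac{h(x^0,x_1)}{h(x^0,x_2)}\,x_2$$

satisfies the conditions of Proposition 5.1.

*Step 2: if $\Omega$ is empty, then (iii) holds.* At every $\lambda$, the form $h$ is now semidefinite, with a common sign, on all the value spaces.

In the coordinates $v+c$ and $v-c$, a semidefinite subspace of dimension $n$ is the graph of a matrix $S$, in one direction or the other. The sum of $\det(1+QS)$ over all diagonal sign matrices $Q$ is $2^n$, so some $1+QS$ is invertible. After exchanges at the corresponding ports, each component therefore has an admittance $Y$. At each regular point, the Hermitian parts of these admittances are all positive semidefinite or all negative semidefinite.

Let $\mathcal P$ be the convex cone generated by $\pm i$ and all the functions $x^*Y(s)x$. Proposition 4.1(a) applies and gives a variable $\tilde f$. For $z\in\mathcal P$, write $z/i=Z\circ\tilde f$ with $Z$ a real rational function. If $Z$ is nonconstant, then both $Z$ and $-Z$ omit $[-\infty,0]$ off the real axis. So $\operatorname{Im}Z$ has a constant strict sign on the upper half-plane, and by semidefiniteness this sign is the same for all nonconstant $Z$.

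The entries of the admittances are real rational functions, and they generate $\mathbb C(\tilde f)$ over $\mathbb C$. By Lüroth's theorem they generate $\mathbb R(f)$ over $\mathbb R$ for some real $f$, which is a Möbius transform of $\tilde f$.

Write $Y=Y^\circ\circ f$. We have shown that there is an open disc in the $f$-sphere on which every $Y^\circ$ is regular with positive semidefinite Hermitian part, and on whose boundary these Hermitian parts vanish. This disc is the set where $\operatorname{Re}\operatorname{tr}Y^\circ>0$ for the component $\mathscr B$, so it is symmetric under complex conjugation. A real Möbius change of $f$ takes it to the right half-plane, and then every $Y^\circ$ is lossless.

Steps 1 and 2 prove that (ii) implies (iii), and they prove the final assertion. ∎

The same argument gives a converse passivity theorem. Call a component **passive on $D$** if $\operatorname{Re}v^*c\ge0$ for all solutions of its equations at each $\lambda\in D$.

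**Corollary 5.3.** *Let $\mathcal K$ be as in Theorem 5.2, and suppose that it contains a resistor and a component that is not static. Let $D$ be an open set of frequencies. Then no network has a mode in $D$ if and only if every component is passive on $D$.*

*Proof.* A square component is passive at $\lambda$ exactly when $h\le0$ on $E(\lambda)$. For the resistor, $h$ is negative definite there. So if some component is not passive on $D$, then $\Omega$ meets $D$, and Step 1 gives a mode in $D$.

Conversely, suppose that all components are passive on $D$. Then a direct sum $X$ of their equation modules is the graph of a matrix $S$ that is a holomorphic contraction on $D$. A vector $x^0=(a,S(\lambda)a)$ with $h(x^0,x^0)=0$ satisfies $\|S(\lambda)a\|=\|a\|$. By the maximum principle $S(s)a$ is constant, so $x^0\in X_\lambda$. Lemma 3.2 applies. ∎

**Remark 5.4.** Squareness is needed in Theorem 5.2. Consider the two-port with the single equation $v_1+c_1=s(v_2+c_2)$. It is neither static nor of the form in (iii). But $h$ is positive definite on its $E(\lambda)$ for every $\lambda$, so all its networks are controllable by Proposition 5.1.

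## 6. Interconnection by wires

The networks of Proposition 5.1 use transformers and gyrators with precisely chosen ratios. We now show that wires alone force almost the same conclusion.

### 6.1 The dichotomy

Let $\mathcal K$ be a finite library of components with admittances $Y_\kappa$ that satisfy Kirchhoff's laws:

$$Y_\kappa\mathbf 1=0,\qquad\mathbf 1^TY_\kappa=0 .$$

A **circuit** is a Kirchhoff wiring of components with admittances $aY_\kappa$. We call the factors $a>0$ **weights**.

We say that $\mathcal K$ is **static up to scale** if $Y_\kappa=gA_\kappa$ for constant matrices $A_\kappa$. We say that it is **of Foster type** if $Y_\kappa=g\cdot(N_\kappa\circ f)$ for Foster matrices $N_\kappa$ and a nonconstant $f\in\mathbb C(s)$. In both cases $g$ is a nonzero rational function, and $f$ and $g$ do not depend on $\kappa$.

Finally, put

$$\mathcal P=\Big\{\sum_\kappa\operatorname{tr}(Y_\kappa G_\kappa)\ \Big|\ G_\kappa\text{ constant and positive semidefinite}\Big\}.$$

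In this section $\Omega$ denotes the open set of frequencies $\lambda$, not poles of any $Y_\kappa$, at which the values of $\mathcal P$ fill $\mathbb C$.

**Theorem 6.1.** *Let $\mathcal K$ be a finite library as above, with real coefficients, and allow all positive real weights. Exactly one of the following holds.*

*(a) $\mathcal K$ is static up to scale or of Foster type, and every mode of every circuit is a zero or pole of $g$.*

*(b) $\Omega$ is nonempty, and the modes of circuits are dense in $\Omega$.*

**Theorem 6.2.** *Let $\mathcal K$ be a finite library as above, with coefficients in a number field $\mathsf k\subset\mathbb R$, and allow only the weight $1$. Exactly one of the following holds.*

*(a) $\mathcal K$ is static up to scale, or its image under some embedding $\mathsf k\to\mathbb C$ is of Foster type. Only finitely many points occur as modes of circuits.*

*(b) $\Omega$ is nonempty, and the modes of circuits are dense in $\Omega$.*

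We prove the two theorems together. Let the weight field $\mathsf w$ be $\mathbb R$ for the first and $\mathbb Q$ for the second. Allowing positive rational weights does not change Theorem 6.2. Indeed, multiplying all weights by a common denominator does not affect modes, and by Lemma 3.1 a component of integer weight $m$ has the same equations as $m$ parallel copies.

### 6.2 Two-terminal circuits

Let $\mathcal Y$ be the set of rational functions $y$ such that some circuit with two external nodes has transfer relation

$$c_1=-c_2=y\,(v_1-v_2).$$

It is closed under addition and under multiplication by positive elements of $\mathsf w$. It is also closed under the series operation $yy'/(y+y')$ whenever $y+y'\ne0$.

**Lemma 6.3.** *Suppose that $\mathcal K$ is not static up to scale and that not all $Y_\kappa$ are antisymmetric. Then $\mathcal Y$ contains nonzero elements $y_0,y_1$ whose ratio is nonconstant.*

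*Proof.* Let $Y$ be one of the $Y_\kappa$. Joining a subset $U$ of its terminals to one node, and the rest to another, gives $\mathbf 1_U^TY\mathbf 1_U\in\mathcal Y$. The entries of $Y+Y^T$ are linear combinations of these functions, so $\mathcal Y$ contains some $y_0\ne0$.

Suppose that every element of $\mathcal Y$ is a constant multiple of $y_0$. Then so is every entry of $Y+Y^T$. If $Y$ has at most two terminals, it is symmetric. Otherwise fix $j\neq l$, ground all the other terminals, and connect terminal $l$ to ground through $ty_0$, with $t$ large. The admittance between $j$ and ground is

$$Y_{jj}-\frac{Y_{jl}Y_{lj}}{Y_{ll}+ty_0}.$$

So $Y_{jl}/y_0$ and $Y_{lj}/y_0$ have constant sum and constant product, and are therefore constant. This makes $\mathcal K$ static up to scale. ∎

The next lemma creates a mode once enough two-terminal admittances are available.

**Lemma 6.4.** *Let $y_0,y_1\in\mathcal Y$ be regular at $\lambda$, with $y_0(\lambda)\ne0$ and $(y_1/y_0)'(\lambda)\ne0$. Suppose that the values $(y/y_0)(\lambda)$, for $y\in\mathcal Y$ regular at $\lambda$, form a field $F_0$. If $\mathsf w=\mathbb R$, assume that $F_0=\mathbb C$. If $\mathsf w=\mathbb Q$, assume that $\lambda$ is algebraic and that $F_0$ has no real embedding. Then $\lambda$ is a mode of some circuit.*

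*Proof.* Let $S$ be the set of pairs $\big((y/y_0)(\lambda),(y/y_0)'(\lambda)\big)$, for $y\in\mathcal Y$ regular at $\lambda$. It is a convex cone over $\mathsf w$ containing $(1,0)$. Series connection with $y_0$ gives

$$(t,t')\in S,\ \ t\ne-1\quad\Longrightarrow\quad\Big(\frac t{1+t},\ \frac{t'}{(1+t)^2}\Big)\in S.\tag{2}$$

Put $S_0=\{\alpha\mid(0,\alpha)\in S\}$.

*First, $S_0\ne\{0\}$.* Otherwise $S$ is the graph of a $\mathsf w$-linear map $\ell$ on $F_0$, with $\ell(1)=0$. By (2), $\ell(1/u)=-\ell(u)/u^2$. Hua's identity

$$u^2-u=\Big(\frac1{u-1}-\frac1u\Big)^{-1}$$

then gives $\ell(u^2)=2u\,\ell(u)$, so $\ell$ is a derivation. As $F_0$ is algebraic over $\mathsf w$, it follows that $\ell=0$. This contradicts $(y_1/y_0)'(\lambda)\ne0$.

*Second, $S_0=-S_0$.* Take closures in $\mathbb C$ if $\mathsf w=\mathbb R$, and in $\mathsf k(\lambda)\otimes_{\mathbb Q}\mathbb R$ if $\mathsf w=\mathbb Q$. Let $\alpha\in S_0$ and $u\in F_0^\times$, and put $t=u-1$. Choose pairs $(t,t')$ and $(-t/u,t'')$ in $S$. Applying (2) to $(t,t'+a\alpha)$ and adding the second pair gives

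$$t''+\frac{t'+a\alpha}{u^2}\in S_0\qquad\text{for all positive }a\in\mathsf w .$$

So $\alpha/u^2$ lies in the closure of $S_0$. Since $F_0\otimes_{\mathsf w}\mathbb R$ is a product of copies of $\mathbb C$, the element $-1$ is a limit of elements $1/u^2$. The closure of $S_0$ is therefore a real vector space. The point $-\alpha$ is then interior to a simplex in this space with vertices in $S_0$. Its barycentric coordinates lie in $\mathsf w$, so $-\alpha\in S_0$.

We now have $y_+,y_-\in\mathcal Y$ with simple zeros at $\lambda$ and opposite derivatives there. Connect the two circuits in series, and consider the equations (1) of the result.

In any solution over $O_\lambda$, the current through the circuit is $y_+$ times a regular function, up to sign, so it vanishes at $\lambda$. Over $\mathbb C(s)$ there is a solution with current $1$ and potential difference $-(1/y_++1/y_-)$. This difference is regular at $\lambda$, because the residues cancel. So the equation module is not saturated at $\lambda$. ∎

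### 6.3 Gaussian circuits

A multi-terminal component may leave a half-plane only on a pattern of potentials that no small circuit imposes. We impose arbitrary patterns by using a large circuit whose nodes are the cells of a discretised Gaussian distribution. The next lemma holds for libraries with complex coefficients as well.

**Lemma 6.5.** *Let $\lambda\in\Omega$. Suppose that two elements of $\mathcal Y$ are regular at $\lambda$ and have $\mathbb R$-linearly independent values there. Then the finite values of $\mathcal Y$ at $\lambda$ positively span $\mathbb C$.*

*Proof.* Suppose instead that these values lie in a closed half-plane $H$. Let $\Gamma$ be the open sector spanned by the two independent values. It lies in the interior of $H$.

*Step 1: certain circuits cannot resonate.* Let $L$ be the nodal admittance matrix at $\lambda$ of a circuit with positive real weights. Identify each pair of nodes $e$ with the difference of the corresponding unit vectors. For $\eta\in\Gamma$ and positive numbers $t_e$, put

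$$L_t=L+\eta\sum_et_e\,ee^T .$$

We claim that $L_t$ is invertible modulo constant vectors.

The matrix $L_t$ arises by joining each pair of nodes with positive multiples of the two given two-terminal circuits. If it is invertible and $Z_e=e^TL_t^{-1}e$ is nonzero, then $1/Z_e\in H$. For weights in $\mathsf w$ this holds because $1/Z_e$ is the value of an element of $\mathcal Y$, and the general case follows by continuity.

The determinant of $L_t$, with one node grounded, is affine in each $t_e$. Increasing $t_e$ by $u$ multiplies it by $1+u\eta Z_e$ and adds $u\eta$ to $1/Z_e$. Suppose that changing one $t_e$ to another positive value led from an invertible matrix to a singular one. Decreasing $t_e$ from that value by a small $u>0$ would give an invertible matrix with $1/Z_e=-u\eta\notin H$, which is impossible.

Now $L_t$ is invertible when all the $t_e$ are equal and large. Changing one coordinate at a time proves the claim.

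*Step 2: an operator with a prescribed eigenvalue.* Fix $\eta_0\in\Gamma$, and evaluate all admittances at $\lambda$. Since $\lambda\in\Omega$, the positive definite choices of the $G_\kappa$ give a dense convex set of values in $\mathbb C$, hence all of $\mathbb C$. Choose them so that

$$\sum_\kappa\operatorname{tr}(Y_\kappa G_\kappa)=-\eta_0 .$$

Let $d_\kappa$ be the diagonal of $G_\kappa$, as a vector. For small $\varepsilon>0$, the matrix

$$\tilde G_\kappa=\mathbf 1\mathbf 1^T+\varepsilon\big(G_\kappa-\tfrac12\mathbf 1d_\kappa^T-\tfrac12d_\kappa\mathbf 1^T\big)$$

is positive definite with unit diagonal. By Kirchhoff's laws, $\operatorname{tr}(Y_\kappa\tilde G_\kappa)=\varepsilon\operatorname{tr}(Y_\kappa G_\kappa)$.

Let $\xi^\kappa$ be a circular complex Gaussian vector with covariance $\tilde G_\kappa$. Each of its coordinates has the standard complex Gaussian law $\mu$. Define an operator $T$ on $L^2(\mu)$ by

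$$(T\varphi,\psi)=\varepsilon^{-1}\sum_\kappa\sum_{j,l}(Y_\kappa)_{jl}\;\mathbb E\Big[\overline{\psi(\xi^\kappa_j)}\,\varphi(\xi^\kappa_l)\Big].$$

The terms with $j=l$ contribute $\tau$ times the identity, where $\tau=\varepsilon^{-1}\sum_\kappa\operatorname{tr}Y_\kappa$. For small $\varepsilon$ we have $\tau\ne-\eta_0$.

For $j\ne l$, the operator $\varphi\mapsto\mathbb E[\varphi(\xi^\kappa_l)\mid\xi^\kappa_j]$ is a Mehler operator with correlation of modulus less than one. It is compact, and it multiplies the function $z\mapsto z$ by $(\tilde G_\kappa)_{lj}$. Thus $T-\tau$ is compact, and that function is an eigenvector of $T$ with eigenvalue $-\eta_0$. Both $T$ and $T^*$ annihilate constants, so we may restrict $T$ to functions of mean zero.

*Step 3: discretisation.* Take increasingly fine finite partitions of $\mathbb C$ into cells of positive measure, which together generate the Borel sets. The compressions of $T-\tau$ to step functions of mean zero converge to $T-\tau$ in norm. Isolated eigenvalues are stable under such perturbations [14, §IV.3]. For a fine enough partition, the compression of $T$ therefore has an eigenvalue $-\eta$ with $\eta\in\Gamma$.

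Build a circuit whose nodes are the cells. For each $\kappa$ and each tuple of cells $(a_j)$, attach a copy of component $\kappa$ to these nodes, with weight

$$\varepsilon^{-1}\Pr\big(\xi^\kappa_j\in a_j\text{ for all }j\big).$$

Its nodal matrix $L$ satisfies $\psi^*L\varphi=(T\varphi,\psi)$ for step functions $\varphi,\psi$. The inner product of step functions of mean zero has matrix $\sum_{e=\{a,b\}}\mu(a)\mu(b)\,ee^T$. Hence the eigenvector is a nonconstant null vector of

$$L+\eta\sum_{e=\{a,b\}}\mu(a)\mu(b)\,ee^T ,$$

contradicting Step 1. ∎

### 6.4 Proof of the dichotomy

For fixed components we need one arithmetic fact, which is proved in Appendix A.

**Lemma 6.6.** *Let $F_0$ be a number field, generated by a subset $S$ that contains $1$. Suppose that $S$ is closed under addition, under multiplication by positive rationals, and under $tt'/(t+t')$ whenever $t+t'\ne0$. If $\sigma(S)$ positively spans $\mathbb C$ for every embedding $\sigma\colon F_0\to\mathbb C$, then $S=F_0$.*

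*Proof of Theorems 6.1 and 6.2.* If $\mathcal K$ is of Foster type, Proposition 3.3 confines the modes to the zeros and poles of $g$. If $\mathcal K$ is static up to scale, then at any other point dividing the currents by $g$ turns (1) into a composite of constant subspaces, which is saturated. For weights equal to $1$, applying a field embedding to the coefficients commutes with (1), so it preserves finiteness of the set of modes. This proves the assertions about modes in (a), and shows that (a) and (b) exclude each other.

Now assume that $\mathcal K$ is neither static up to scale nor of Foster type. For Theorem 6.2, assume the same of all its conjugates.

The cone $\mathcal P$ is semialgebraic and contains two elements with nonconstant ratio. If $\Omega$ were empty, Proposition 4.1(b), applied to the functions $x^*Y_\kappa x$ in $\mathcal P$, would make $\mathcal K$ of Foster type. So $\Omega$ is nonempty. For Theorem 6.2, so is the corresponding set $\Omega^\sigma$ of every conjugate library. There are two cases.

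*Case 1: not all $Y_\kappa$ are antisymmetric.* Take $y_0,y_1$ from Lemma 6.3 and put $r=y_1/y_0$. Consider the points $\lambda\in\Omega$ such that $y_0$ and $y_1$ are regular at $\lambda$ and

$$y_0(\lambda)\ne0,\qquad r'(\lambda)\ne0,\qquad r(\lambda)\notin\mathbb R .$$

They form a dense open subset of $\Omega$. At each of them, Lemma 6.5 shows that the values of $\mathcal Y$ positively span $\mathbb C$. If $\mathsf w=\mathbb R$, these values therefore fill $\mathbb C$, and $\lambda$ is a mode by Lemma 6.4.

If $\mathsf w=\mathbb Q$, put $F=\mathsf k(i)$. Choose $\lambda\in F$ so that, for every embedding $\sigma\colon F\to\mathbb C$, the point $\sigma(\lambda)$ lies in the corresponding dense open subset of $\Omega^\sigma$. The conditions for complex conjugate embeddings are equivalent, and $F$ is dense in $F\otimes_{\mathbb Q}\mathbb R$. So such points $\lambda$ are dense in $\Omega$.

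Let $F_0\subseteq F$ be the field generated by the finite values $(y/y_0)(\lambda)$. By Lemma 6.5, these values positively span $\mathbb C$ under every embedding. Hence $F_0$ has no real embedding, and by Lemma 6.6 the values fill $F_0$. Again $\lambda$ is a mode by Lemma 6.4.

*Case 2: all $Y_\kappa$ are antisymmetric.* Let $\mathcal G$ be the set of $y$ such that some circuit with two external nodes and a ground has the transfer relation of a gyrator: $c_1=yv_2$ and $c_2=-yv_1$, with potentials measured from ground. Grounding all but two terminals of a component shows that $\mathcal G$ contains every entry of every $Y_\kappa$.

Parallel connection and exchange of the two nodes make $\mathcal G$ a vector space over $\mathsf w$. A cascade of three gyrators with nonzero parameters $y,y',y''$ is a gyrator with parameter $yy''/y'$. Since $\mathcal K$ is not static up to scale, $\mathcal G$ therefore contains $y_0\,\mathsf w[r]$ for some $y_0\ne0$ and some nonconstant $r$.

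Let $\lambda$ be any point where $y_0$ and $r$ are regular, taken algebraic if $\mathsf w=\mathbb Q$. Then $r(\lambda)$ is algebraic over $\mathsf w$, so some nonzero $y\in\mathcal G$ vanishes at $\lambda$. Cascade two gyrators with this parameter, and let $v_m$ be the potential of the middle node. The solutions of (1) satisfy

$$v_1=v_2,\qquad c_1=-c_2=yv_m .$$

Over $O_\lambda$ the currents vanish at $\lambda$, while over $\mathbb C(s)$ there is a solution with $v_1=v_2=0$ and $c_1=1$. So $\lambda$ is a mode, and the modes are dense in $\mathbb C$. ∎

**Example 6.7.** In continuous time, consider two-terminal components with admittances $1$, $s$ and $(1-\sqrt2)s$. The last is a negative capacitor, and $\Omega$ contains every non-real point. With adjustable weights, the modes are therefore dense in the plane. With weights equal to $1$, every circuit is controllable, because conjugating $\sqrt2$ to $-\sqrt2$ gives a library of ordinary resistors and capacitors. So the conjugation in Theorem 6.2 cannot be omitted.

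### 6.5 Comparison to earlier work

The libraries $\{1,s\}$, $\{1,1/s\}$ and $\{s,1/s\}$ are of Foster type with constant $g$. Thus Theorem 6.1(a) contains the two-element theorem of Hughes and Smith [13]. For $\{1,s,1/s\}$, the set $\Omega$ is the open left half-plane without the real axis. The uncontrollable circuits studied in [13] are therefore an instance of a phenomenon that occurs for every library outside case (a).

The criteria of [8] and of Fuhrmann and Helmke [11] test one given interconnection. Our theorems treat all interconnections of a library at once. For a finite library with algebraic coefficients, one can decide which alternative holds, since emptiness of $\Omega$ and of its conjugates is expressible in the first-order theory of the reals.

The converse passivity theorems of [5, 15] derive passivity from stability against all passive environments. Corollary 5.3 derives it from the location of uncontrollable modes instead.

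Three of our tools have antecedents in other subjects.

- Proposition 4.1(b) is a relative of the theorem that a convex family of real-rooted polynomials has a common interlacer [4, 6].
- Discretising a continuous symmetric space to obtain a graph with prescribed correlations is familiar from integrality gap constructions [7].
- Half-plane conditions on Galois conjugates occur in the theory of tilings by similar rectangles [9, 10]. Prasolov and Skopenkov [17] interpreted them using circuits.

## 7. Conclusion

We have identified the libraries on which controllability is a compositional property. For square components under power-conserving interconnection, they are exactly the static libraries and the lossless ones, the latter up to a change of frequency variable. Any failure is already visible in a network of four components.

For finite libraries of Kirchhoff components with admittance matrices, joined by wires, the same two possibilities are the only ways to avoid a set of modes that is dense in an open region. Here they must be read up to a common scale, and for fixed algebraic components up to Galois conjugation.

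Two questions about wires are not settled here. We do not determine which of the finitely many zeros and poles of $g$ actually occur as modes in Theorem 6.1(a). Nor do we treat components of fixed size with transcendental coefficients.

## Appendix A. Proof of Lemma 6.6

By hypothesis $F_0$ has no real embedding. So $F_0\otimes_{\mathbb Q}\mathbb R=\mathbb C^m$, with one coordinate for each conjugate pair of embeddings.

Let $C$ be the closure of $S$ in $\mathbb C^m$. It is a convex cone, and it is closed under $tt'/(t+t')$ whenever $t+t'$ is invertible. Let $V$ be its real span and $C^\circ$ its interior in $V$.

Fix a coordinate $\sigma$ and put $V_0=\{x\in V\mid x_\sigma=0\}$. Since $\sigma$ maps $C$ onto $\mathbb C$, it also maps $C^\circ$ onto $\mathbb C$. Hence $C^\circ\cap V_0$ is a nonempty open subset of $V_0$.

We claim that no other coordinate $\sigma'$ vanishes on all of $V_0$. If one did, then $\sigma'=\ell\circ\sigma$ on $V$ for some $\mathbb R$-linear map $\ell\colon\mathbb C\to\mathbb C$ with $\ell(1)=1$. Apply this to $t$ and to $t/(1+t)=1-1/(1+t)$, for $t\in S\setminus\{-1\}$. We obtain $\ell(u)\ell(1/u)=1$ for a dense set of $u$, hence for all $u\ne0$. Taking $u=i$ gives $\ell(i)=\pm i$. So $\sigma'$ agrees with $\sigma$ or $\bar\sigma$ on $S$, and therefore on $F_0$, a contradiction.

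We can thus choose $x\in C^\circ\cap V_0$ with all its other coordinates nonzero. For small $\delta>0$ and all small $u\in V$, both $\delta\cdot1$ and $x+u-\delta\cdot1$ lie in $C$. If $u_\sigma\ne0$, their sum is invertible, so

$$\delta\cdot1-\frac{\delta^2}{x+u}\in C .$$

Let $u$ tend to $0$ along a ray. The coordinate $\sigma$ of this element tends to infinity in a direction that we may prescribe, while the other coordinates stay bounded. Hence $C$ contains the whole $\sigma$-th factor. This holds for every $\sigma$, so $C=\mathbb C^m$.

Finally, every element of $F_0$ is interior to a simplex with vertices in $S$. Its barycentric coordinates are rational, so it lies in $S$. ∎
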